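# The Sample Complexity of Subspace Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace alignment compares source and target data through the product of two PCA projectors. Its consistency theorem bounds the estimation error of this product by $d^{3/2}/(g\sqrt n)$, where $d$ is the subspace size and $g$ the eigengap. In this paper we keep the only hypothesis of that theorem, bounded data, and determine the number of samples that is really needed. For every pair of spectra, the sample complexity in Frobenius norm is given up to universal constants by two explicit quantities. One is a threshold with a separate logarithmic factor for each eigenvalue. The other is the value of a transport problem between retained and discarded eigenvalues. We prove matching lower bounds, which also give the exact dependence on the confidence level unless the spectrum drops abruptly at $d$. For the uniform error of the similarity function, the factor $d^{3/2}$ becomes $\sqrt{\ln(ed)/d}$, and this is optimal.

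## 1 Introduction

A classifier trained on one distribution is often applied to another. Domain adaptation methods try to compensate for this shift. One of the simplest is the subspace alignment (SA) method of Fernando, Habrard, Sebban and Tuytelaars [1]. It computes orthonormal PCA bases $\hat X_S,\hat X_T$ of size $d$ for the two domains and aligns them by $\hat M=\hat X_S'\hat X_T$. A source point is then compared with a target point through

$$Sim(y_S,y_T)=y_S'\hat A\,y_T,\qquad \hat A=\hat X_S\hat M\hat X_T'=\hat P_S\hat P_T ,$$

where $\hat P_S,\hat P_T$ are the empirical projectors.

The main theorem of [1] compares $\hat A$ with its population version $A=P_SP_T$. For data of norm at most $B$, with probability $1-\delta$,

$$\|\hat A-A\|_F\le 8d^{3/2}B^2\Big(1+\sqrt{\tfrac{\ln(2/\delta)}2}\Big)\Big(\frac1{g_S\sqrt{n_S}}+\frac1{g_T\sqrt{n_T}}\Big).\tag{1}$$

(It is printed with $B$ in place of the scale-invariant $B^2$. The two agree when $B=1$.) This bound is used in [1] to decide how large $d$ may be, so any slack in it rules out subspaces that are in fact stable.

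We show that Frobenius error $\varepsilon$ requires, in each domain, a sample of size

$$N\asymp B^2\Big[K+\frac{V+\lambda_{d+1}\ln(1/\delta)/g^2}{\varepsilon^2}\Big],$$

and that this size suffices. The quantities $K$ and $V$ are explicit functions of the eigenvalues, defined in section 3.1. The statement holds for every spectrum and every $\varepsilon\le1/4$ at fixed confidence. It holds for every $\delta\le1/16$ when also $\varepsilon\le\lambda_{d+1}/g$. No logarithm is lost, and the ambient dimension plays no role.

Section 2 reviews earlier bounds. Section 3 contains the new consistency theorem and the lower bounds. Section 4 evaluates them on typical spectra, and section 5 discusses their limits.

## 2 Related work

Inequality (1) is derived from the projector bound of Zwald and Blanchard [2], and inherits its requirement $n\gtrsim B^4\ln(1/\delta)/g^2$. A more direct use of [2], or of the Davis–Kahan theorem in the form of [3], already gives

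$$\|\hat A-A\|_F\lesssim B^2\sqrt{\ln(1/\delta)}\Big(\frac1{g_S\sqrt{n_S}}+\frac1{g_T\sqrt{n_T}}\Big).\tag{2}$$

We therefore regard the removal of $d^{3/2}$ as known, and use (2) as a baseline.

Finer results on PCA mostly make other assumptions. Koltchinskii and Lounici [4] treat Gaussian data, and Reiß and Wahl [5] sub-Gaussian data. Jirak and Wahl [6, 7] bound the moments of the standardized principal components and impose a relative rank condition. Dinh, Le and Ho [8], answering a question of Tran and Vu, obtain matching bounds for the leading eigenvector under eight-wise independence. These hypotheses do not follow from boundedness with uniform constants, since a bounded vector may visit a principal direction only rarely. El Hanchi, Erdogdu and Maddison [9] allow general distributions, but their finite-sample bound needs a sample size of Davis–Kahan type. On the side of lower bounds, Wahl [10] gives a linear program over doubly substochastic matrices for the Gaussian model. Our $V$ is an analogue of it for bounded data.

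We borrow several ideas. Weighting the perturbation by the distance to the cut comes from relative perturbation theory [11, 5, 6, 7]. The commutator identity in Lemma 3 is the usual starting point of Davis–Kahan arguments. Logarithms that depend on the rank of a coordinate are familiar from local Glivenko–Cantelli bounds [12] and from inhomogeneous random matrices [13]. The lower bounds use the methods of Le Cam, Fano and Assouad [17].

To our knowledge, three things are new here:

- a relative deviation bound for bounded data that holds from the optimal sample size on;
- a perturbation inequality that needs only one side of the cut at each spectral scale;
- lower bounds for bounded data that match the result for arbitrary spectra.

## 3 Consistency of subspace alignment

### 3.1 Setting and spectral quantities

The two samples are independent. We describe one domain, and add an index $S$ or $T$ when needed. The vectors $x_1,\dots,x_n\in\mathbb R^D$ are i.i.d. copies of $x$, with $\|x\|\le B$. As in [2], we put $\Sigma=\mathbb E\,xx'$ and $\hat\Sigma=\frac1n\sum_m x_mx_m'$. The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_D$, and $g=\lambda_d-\lambda_{d+1}>0$. The projectors on the first $d$ eigenvectors of $\Sigma$ and $\hat\Sigma$ are $P$ and $\hat P$.

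We write $\|\cdot\|$ for the operator norm, so $B^2\|\hat A-A\|$ is the uniform error of $Sim$ over the ball. Throughout, $\delta\le1/16$ and $L=\ln(1/\delta)$. The letters $c,C$ denote positive universal constants that may change from line to line.

Let $k_i$ be the rank of the index $i$ counted from the cut: $k_i=d+1-i$ for $i\le d$, and $k_j=j-d$ for $j>d$. The *threshold* is

$$K=\max\Big\{\frac{\lambda_dL}{g^2},\ \ \max_{i\le d}\frac{\lambda_i\ln k_i}{(\lambda_i-\lambda_{d+1})^2},\ \ \max_{j>d,\ \lambda_j>0}\frac{\ln k_j}{(\lambda_d-\lambda_j)\ln(\lambda_d/\lambda_j)}\Big\}.$$

The *transport variance* is

$$V=\max\Big\{\sum_{i\le d<j}\frac{\pi_{ij}}{(\lambda_i-\lambda_j)^2}\ :\ \pi_{ij}\ge0,\ \ \sum_j\pi_{ij}\le\lambda_i,\ \ \sum_i\pi_{ij}\le\lambda_j\Big\}.$$

In all lemmas and proofs we rescale to $B=1$ and take $\Sigma$ diagonal. We set

$$\mu=\tfrac12(\lambda_d+\lambda_{d+1}),\quad H=\Sigma-\mu I,\quad \hat H=\hat\Sigma-\mu I,\quad w_i=|\lambda_i-\mu|,\quad W=\mathrm{diag}(w_i),$$

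$$E=\hat\Sigma-\Sigma,\qquad \Delta=\hat P-P,\qquad \rho=\|W^{-1/2}EW^{-1/2}\|.$$

The letter $t$ runs over the dyadic scales $2^{\mathbb Z}$. Let $I_t=\{i\le d:w_i<2t\}$ and $J_t=\{j>d:w_j<2t\}$, and write $\lambda(I)=\sum_{i\in I}\lambda_i$.

A greedy plan computes $V$ up to a constant. Starting from $0$, lay out consecutive half-open intervals of lengths $\lambda_d,\lambda_{d-1},\dots,\lambda_1$. Again from $0$, lay out intervals of lengths $\lambda_{d+1},\dots,\lambda_D$. Let $\pi^*_{ij}$ be the length of the overlap of intervals $i$ and $j$, and let $V^*$ be the value of this plan.

**Lemma 1.** *Let $U=\sum_t t^{-2}\min\{\lambda(I_t),\lambda(J_t)\}$. Then $V\le U\le22V^*\le22V$.*

*Proof.* Every feasible plan gives $I_t\times J_t$ mass at most $\min\{\lambda(I_t),\lambda(J_t)\}$, and $\pi^*$ attains this for all $t$. Put $w=\max(w_i,w_j)$, so that $w\le\lambda_i-\lambda_j\le2w$. The pair $(i,j)$ lies in $I_t\times J_t$ exactly when $t>w/2$, and

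$$\frac1{(\lambda_i-\lambda_j)^2}\le\sum_{t>w/2}t^{-2}\le\frac{16}{3w^2}\le\frac{22}{(\lambda_i-\lambda_j)^2}.$$

Sum the lower bound against an optimal plan, and the upper bound against $\pi^*$. ∎

### 3.2 Relative deviation of the covariance matrix

We use three known inequalities.

**Theorem 1.**

*(a) [14, Theorem 3.6] Let $Y_1,\dots,Y_n$ be independent symmetric matrices with $\mathbb Ee^{Y_m}\preceq I+M_m$, and let $Y_0$ be symmetric and deterministic. Then*

$$\Pr\Big(\lambda_{\max}\Big(Y_0+\sum_mY_m\Big)\ge0\Big)\le\operatorname{tr}\exp\Big(Y_0+\sum_mM_m\Big).$$

*(b) [15, Theorem 7.3.1], after Minsker. Let $Z$ be a sum of independent centered matrices of norm at most $b$. Suppose $\mathbb EZZ'\preceq\Phi_1$, $\mathbb EZ'Z\preceq\Phi_2$ and $\|\Phi_1\|,\|\Phi_2\|\le v$. Then for $u\ge1$,*

$$\Pr\big(\|Z\|>\sqrt{2vu}+bu\big)\le4\big(1+(\operatorname{tr}\Phi_1+\operatorname{tr}\Phi_2)/v\big)e^{-u}.$$

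*(c) [16] Let $\xi_1,\dots,\xi_n$ be i.i.d. centered vectors in a Euclidean space. Suppose $\|\xi_1\|\le b$, $\mathbb E\|\xi_1\|^2\le v$, and $\mathbb E\langle\xi_1,z\rangle^2\le\sigma^2$ for all unit $z$. Then with probability at least $1-e^{-u}$,*

$$\Big\|\frac1n\sum_m\xi_m\Big\|\le2\sqrt{v/n}+\sigma\sqrt{2u/n}+2bu/n.$$

In (a) we have inserted $\log X\preceq X-I$. In (b), the term $1$ accounts for raising the top eigenvalue of $\Phi_1$ to $v$. Part (c) is Bousquet's inequality applied to linear forms.

For $0<\eta\le1/2$, let

$$r_\eta=1+\lambda_d^{-1}\sum_{j>d,\ \lambda_j>\eta^4\lambda_d}\lambda_j .$$

If this sum has $k\ge1$ terms, the definition of $K$ gives $\ln k\le4K\lambda_d\ln(1/\eta)$. Since $r_\eta\le2k$ and $K\lambda_d\ge1$,

$$\lambda_d^{-1}\ln r_\eta\le5K\ln(1/\eta).\tag{3}$$

This also holds when the sum is empty.

**Lemma 2.** *If $n\eta^2\ge K+\lambda_d^{-1}\ln r_\eta$, then $\rho\le C\eta$ with probability at least $1-\delta/4$.*

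*Proof.* Put $\ell_i=L+\ln k_i$, so that $\sum_ik_ie^{-4\ell_i}\le3\delta^4$. The function $(s-\lambda_{d+1})^2/s$ increases for $s>\lambda_{d+1}$, and $\ln(\lambda_d/\lambda_j)\ge g/\lambda_d$ for $j>d$. The definition of $K$ therefore gives

$$\ell_i\le2K\frac{(\lambda_i-\lambda_{d+1})^2}{\lambda_i}\quad(i\le d),\qquad \ell_j\le2K(\lambda_d-\lambda_j)\ln\frac{\lambda_d}{\lambda_j}\quad(j>d).\tag{4}$$

Coordinates with $\lambda_j=0$ vanish almost surely and can be ignored. We split the others into four groups:

- *high*: $\lambda_i>2\lambda_d$;
- *near*: $\lambda_d/4<\lambda_i\le2\lambda_d$;
- *low*: $\eta^4\lambda_d<\lambda_i\le\lambda_d/4$;
- *tail*: $\lambda_i\le\eta^4\lambda_d$.

It suffices to bound each of the corresponding blocks of $\tilde E=W^{-1/2}EW^{-1/2}$ by $C\eta$.

*Step 1: a bound for a set of rows.* Let $\Gamma=\mathrm{diag}\big(\min\{1,\sqrt{2\lambda_d/\lambda_i}\}\big)$, and let $\Pi$ project on a set of coordinates that are not high. Apply Theorem 1(b) to $\Pi E\Gamma$ with

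$$b=\frac1n,\qquad \Phi_1=\frac1n\Pi\Sigma\Pi,\qquad \Phi_2=\frac1n\mathbb E\big[\|\Pi x\|^2\,\Gamma xx'\Gamma\big].$$

Both matrices have norm at most $2\lambda_d/n$ and trace at most $\operatorname{tr}(\Pi\Sigma)/n$. Hence

$$\Pr\Big(\|\Pi E\Gamma\|>2\sqrt{\lambda_du/n}+u/n\Big)\le4\big(1+\operatorname{tr}(\Pi\Sigma)/\lambda_d\big)e^{-u}.\tag{5}$$

High indices have $w_i\ge\lambda_i/2$, while low and tail indices have $w_i\ge\lambda_d/4$. Thus

$$w_i^{-1/2}\le2\lambda_d^{-1/2}\,\Gamma_{ii}\qquad\text{for every $i$ that is not near.}\tag{6}$$

*Step 2: near rows.* We have $\lambda_i-\lambda_{d+1}\le2w_i$ for $i\le d$, and $\lambda_d-\lambda_j\le2w_j$ for $j>d$. For near $j>d$ we also have $\ln(\lambda_d/\lambda_j)\le4(\lambda_d-\lambda_j)/\lambda_d$. So (4) gives $\ell_i\le32Kw_i^2/\lambda_d$ for every near $i$.

Let $\Pi^{(t)}$ project on the near coordinates with $t\le w_i<2t$. If there are any, then $t\le2\lambda_d$. Choose among them an index $i$ with the largest $k_i$. The level then has at most $2k_i$ elements. Apply (5) with $u=4\ell_i$, for which $u/n\le512\eta^2t^2/\lambda_d$. Outside an event of probability $20k_ie^{-4\ell_i}$,

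$$\|\Pi^{(t)}E\Gamma\|\le C\eta t .$$

Since $E$ is symmetric and $\Gamma$ is the identity on near coordinates,

$$\|\Pi^{(s)}\tilde E\,\Pi^{(t)}\|\le C\eta\,\frac{\min(s,t)}{\sqrt{st}} .$$

These bounds have row sums at most $C\eta$ over dyadic scales. By Schur's test, the near–near block has norm at most $C\eta$. By (6), the block with near rows and all other columns has norm at most $\sum_{t\le2\lambda_d}C\eta\sqrt{t/\lambda_d}\le C\eta$.

*Step 3: low rows.* Apply (5) to all low coordinates with $u=4L+\ln r_\eta\le4n\eta^2\lambda_d$. Outside an event of probability $4\delta^4$ we get $\|\Pi E\Gamma\|\le C\eta\lambda_d$. By (6), the blocks with low rows and high, low or tail columns have norm at most $C\eta$.

*Step 4: the high block.* Let $y_m$ be the high part of $x_m$, and let $\theta=\pm\eta$. Then $e^{\theta y_my_m'}\preceq I+(\theta+\theta^2)y_my_m'$. Theorem 1(a) with $Y_0=-n(\theta+9\theta^2)\Sigma_{\rm hi}$ gives

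$$\Pr\big(\theta E_{\rm hi}\not\preceq9\eta^2\Sigma_{\rm hi}\big)\le\sum_{i\text{ high}}e^{-8n\eta^2\lambda_i}\le\sum_{i\text{ high}}e^{-4\ell_i},$$

where we used (4). Outside these two events, $\pm E_{\rm hi}\preceq18\eta W_{\rm hi}$. In particular $\hat\Sigma_{\rm hi}\preceq11W_{\rm hi}$.

*Step 5: the tail block.* There may be arbitrarily many tail levels, so we cannot add up their norms. We instead charge each observation, at each level, only for the part of its norm that lies in that level.

For $a=0,1,\dots$ let $\beta_a=2^{-a}\eta^2\le1/4$. Level $a$ consists of the indices with $\beta_a^2\lambda_d/4<\lambda_j\le\beta_a^2\lambda_d$. By (4), these satisfy $\ell_j\le6K\lambda_d\ln(1/\beta_a)$. Let $x_{m,a}$ be the part of $x_m$ in level $a$, and put

$$p=24K\lambda_d,\qquad c_{m,a}=p\|x_{m,a}\|^2+e\,n\beta_a\lambda_d,\qquad Z_m=\frac{p\,x_{m,a}x_{m,a}'}{c_{m,a}} .$$

Then $0\preceq Z_m\preceq I$ and $\sum_m\mathbb EZ_m\preceq(p\beta_a/e)I$. Choose $\theta$ with $e^\theta=e/\beta_a$, and note that $e^{\theta Z_m}\preceq I+e^\theta Z_m$. If $j$ is the last index of the level, its dimension is at most $k_j$. Theorem 1(a) with $Y_0=-\theta pI$ gives

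$$\Pr\Big(\sum_mZ_m\not\preceq pI\Big)\le k_je^{p-\theta p}=k_j\beta_a^{\,p}\le k_je^{-4\ell_j}.$$

Outside these events, the matrix with columns $x_{m,a}/\sqrt{c_{m,a}}$ is a contraction for each $a$. The levels are orthogonal and $\sum_a\|x_{m,a}\|^2\le1$. So for every $z\in\mathbb R^n$,

$$\Big\|\sum_mz_mx_{m,\rm tail}\Big\|^2\le\sum_a\sum_mz_m^2c_{m,a}\le(p+2e\,n\eta^2\lambda_d)\|z\|^2 .$$

Therefore $\|\hat\Sigma_{\rm tail}\|\le C\eta^2\lambda_d$. Since also $\|\Sigma_{\rm tail}\|\le\eta^4\lambda_d$, the tail–tail block of $\tilde E$ has norm at most $C\eta^2$.

*Step 6: the high–tail block.* Let $y$ be supported on high coordinates and $z$ on tail coordinates. By Cauchy–Schwarz and Steps 4 and 5,

$$(y'Ez)^2=(y'\hat\Sigma z)^2\le(y'\hat\Sigma y)(z'\hat\Sigma z)\le C\eta^2(y'Wy)(z'Wz).$$

All blocks are now bounded. The total failure probability is at most $20\sum_ik_ie^{-4\ell_i}+4\delta^4\le64\delta^4\le\delta/4$. ∎

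### 3.3 Perturbation of the projector, scale by scale

This subsection is deterministic. Write $P^\perp=I-P$, $\hat P^\perp=I-\hat P$ and $E^\circ=PEP^\perp+P^\perp EP$. Part (a) below is a standard relative perturbation estimate (compare [11, 7]), which we prove for completeness. The point of part (b) is that the side of the cut can be chosen freely at each scale.

**Lemma 3.** *Suppose that $\rho\le1/7$.*

*(a) $\hat P$ is the projector on the positive eigenspace of $\hat H$, and $\|\Delta\|\le\rho$.*

*(b) For each $t$, let $Q_t$ be the coordinate projector on either $I_t$ or $J_t$. Put $G=(\sum_tt^{-2}Q_t)^{1/2}$. Then*

$$\|\Delta\|_F\le5\|GE\|_F\qquad\text{and}\qquad\|\Delta\|_F\le5\|GE^\circ\|_F+5\|GE\|_F\|\Delta\|_F .$$

*Proof.* (a) The matrix $H+sE=W^{1/2}(\operatorname{sign}H+s\tilde E)W^{1/2}$ is invertible for $0\le s\le1$. So $\hat H$ is invertible and has exactly $d$ positive eigenvalues. With $O_s=(H+\mathrm is)^{-1}$, we have

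$$\Delta=\frac1{2\pi}\int_{\mathbb R}\big[(\hat H+\mathrm is)^{-1}-O_s\big]\,ds .$$

Since $\|W^{1/2}O_sW^{1/2}\|\le1$, the Neumann series writes the integrand as $O_sW^{1/2}\Psi_sW^{1/2}O_s$ with $\|\Psi_s\|\le\rho/(1-\rho)$. Moreover $\int\|W^{1/2}O_sz\|^2ds=\pi\|z\|^2$. Cauchy–Schwarz gives $\|\Delta\|\le\rho/(2-2\rho)\le\rho$.

(b) If $Q_t$ projects on $J_t$, put $R_t=Q_t\hat P$ and $F_t=Q_tE\hat P$. Otherwise put $R_t=Q_t\hat P^\perp$ and $F_t=Q_tE\hat P^\perp$. In both cases $F_t=R_t\hat H-HR_t$. By (a), the sign of $H$ on the range of $Q_t$ is opposite to the sign of $\hat H$ on the row space of $R_t$. Hence $\operatorname{tr}(\hat HR_t'HR_t)\le0$, and

$$\|R_t\hat H\|_F^2+\|WR_t\|_F^2\le\|F_t\|_F^2.\tag{7}$$

Let $\kappa=\|P^\perp\hat P\|_F^2=\|P\hat P^\perp\|_F^2=\frac12\|\Delta\|_F^2$. Part (a) gives $\hat PP\hat P\succeq\frac12\hat P$, so

$$\sum_{i\le d<j}\hat P_{ij}^2=\|P^\perp\hat PP\|_F^2\ge\kappa/2 .$$

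Let $\Pi_t$ project on the coordinates with $w_l\ge t$. For $i\le d<j$, take the scale with $t\le\max(w_i,w_j)<2t$. Then $\pm\hat P_{ij}$ is an entry of $R_t$ whose row or column is kept by $\Pi_t$. Therefore

$$\kappa/2\le\sum_t\big(\|\Pi_tR_t\|_F^2+\|R_t\Pi_t\|_F^2\big).\tag{8}$$

The first term is at most $\|WR_t\|_F^2/t^2$. For the second, set

$$a_t=\|R_tW^{1/2}\Pi_t\|_F,\qquad b_t=\|R_tW^{1/2}(I-\Pi_t)\|_F .$$

Multiply $R_tH=R_t\hat H-R_tE$ on the right by $W^{-1/2}\Pi_t$. This gives $a_t\le\|R_t\hat H\|_F/\sqrt t+(a_t+b_t)/7$, and so

$$\|R_t\Pi_t\|_F^2\le\frac{a_t^2}t\le\frac{49}{18}\frac{\|R_t\hat H\|_F^2}{t^2}+\frac{b_t^2}{18t}.$$

The last terms sum geometrically:

$$\sum_t\frac{b_t^2}t\le\sum_l\big(\|P^\perp\hat Pe_l\|^2+\|P\hat P^\perp e_l\|^2\big)\sum_{t>w_l}\frac{w_l}t\le4\kappa .$$

Inserting these bounds and (7) into (8) yields $\frac5{18}\kappa\le\frac{49}{18}\sum_t\|F_t\|_F^2/t^2$. Thus

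$$\|\Delta\|_F^2\le20\sum_t\|F_t\|_F^2/t^2 .$$

The first claim follows from $\|F_t\|_F\le\|Q_tE\|_F$. The second follows from $F_t=Q_tE^\circ\pm Q_tE\Delta$ and Minkowski's inequality. ∎

### 3.4 Consistency theorem on $Sim(y_S,y_T)$

For each domain, define

$$\mathcal E=\min\Big\{B\sqrt{\frac Vn}+\frac Bg\sqrt{\frac{\lambda_{d+1}L}n}+\frac{B^2L}{ng},\ \ B\sqrt{\frac V{n\delta}}\Big\},\qquad K^+=K+\frac1{\lambda_d}\ln\Big(1+\sum_{j>d}\frac{\lambda_j}{\lambda_d}\Big).$$

**Theorem 2.** *Each of the following holds with probability at least $1-\delta$.*

*(i) If $n\ge CB^2K$ in both domains, then*

$$\|\hat A-A\|_F\le C(\mathcal E_S+\mathcal E_T).$$

*(ii) For all sample sizes,*

$$\|\hat A-A\|\le CB\Big(\sqrt{\frac{K_S^+}{n_S}}+\sqrt{\frac{K_T^+}{n_T}}\Big)\le CB^2\sqrt{\frac{\ln(ed/\delta)}d}\Big(\frac1{g_S\sqrt{n_S}}+\frac1{g_T\sqrt{n_T}}\Big).$$

*(iii) If $\varepsilon\le1/2$ and $n\ge CB^2K\varepsilon^{-2}\ln(1/\varepsilon)$ in both domains, then $\|\hat A-A\|\le\varepsilon$.*

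*Proof.* We have $\hat A-A=\Delta_S\hat P_T+P_S\Delta_T$. So it is enough to bound $\Delta$ in one domain with probability $1-\delta/2$. Fix a universal $\eta_0\le1/2$ for which Lemma 2 gives $\rho\le1/7$.

(i) By (3) and Lemma 2, $n\ge CK$ ensures $\rho\le1/7$ with probability $1-\delta/4$. At each scale let $Q_t$ project on whichever of $I_t,J_t$ has the smaller total eigenvalue. Then $G$ is deterministic and diagonal, with $G_{ii}^2\le\sum_{t>w_i/2}t^{-2}\le16/(3w_i^2)$. Using $w_i\ge g/2$, $\lambda_i/w_i^2\le4\lambda_d/g^2$ and Lemma 1,

$$\|G\|\le5/g,\qquad\|G\Sigma G\|\le22\lambda_d/g^2,\qquad\mathbb E\|Gx\|^2=U\le22V .$$

We apply Theorem 1(c) twice, in the Frobenius norm and with $u=\ln(8/\delta)\le2L$.

First take $\xi=G(xx'-\Sigma)$. Here $b\le10/g$ and $v\le U$. For $\|Z\|_F=1$,

$$\mathbb E\langle\xi,Z\rangle^2\le\mathbb E(x'GZx)^2\le\mathbb E\|Z'Gx\|^2\le\|G\Sigma G\| .$$

Since $L/g\le\lambda_dL/g^2\le K\le n$, we obtain

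$$\|GE\|_F\le C\sqrt{(V+K)/n}.\tag{9}$$

Next take $\xi=G(yz'+zy')$, where $y=Px$ and $z=P^\perp x$. This is centered, and

$$\|\xi\|_F^2=\|Gy\|^2\|z\|^2+\|Gz\|^2\|y\|^2\le\|Gx\|^2 .$$

For $\|Z\|_F=1$ we have $\langle\xi,Z\rangle=y'(GZ+Z'G)z$. Its second moment is at most $\lambda_{d+1}\|GZ+Z'G\|_F^2\le100\lambda_{d+1}/g^2$. So Theorem 1(c) bounds $\|GE^\circ\|_F$ by $C$ times the first expression in $\mathcal E$. Markov's inequality, with $\mathbb E\|GE^\circ\|_F^2\le U/n$, bounds it by $C$ times the second. Using the better of the two, with probability $1-\delta/8$,

$$\|GE^\circ\|_F\le C\mathcal E.\tag{10}$$

If $V\ge K$, then (9) and the first inequality of Lemma 3(b) give $\|\Delta\|_F\le C\sqrt{V/n}\le C\mathcal E$. If $V<K$, then (9) and $n\ge CK$ give $5\|GE\|_F\le1/2$. The second inequality of Lemma 3(b) and (10) then give $\|\Delta\|_F\le10\|GE^\circ\|_F\le C\mathcal E$.

(ii) Put $\eta=\sqrt{K^+/n}$. If $\eta\le\eta_0$, Lemmas 2 and 3(a) give $\|\Delta\|\le C\eta$. Otherwise this follows from $\|\Delta\|\le1$.

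It remains to bound $K^+$. Since $\sum_i\lambda_i\le1$, we have $k_i\le d\le1/\lambda_d$ for $i\le d$. For $j>d$ we have $k_j\le1/\lambda_j$, so $\ln k_j\le\ln(1/\lambda_d)+\ln(\lambda_d/\lambda_j)$. Hence

$$K\le\frac{\lambda_d}{g^2}\ln\frac e{\lambda_d\delta}.$$

The extra term in $K^+$ is at most $\lambda_d^{-1}\ln(1/\lambda_d)$, so it obeys the same bound. Finally, $s\ln(e/(s\delta))$ increases on $(0,1]$ and $\lambda_d\le1/d$. This gives

$$K^+\le\frac{2\ln(ed/\delta)}{dg^2}.\tag{11}$$

(iii) Take $\eta=c\varepsilon$, and use (3), Lemma 2 and Lemma 3(a). ∎

With $B=1$ we have $V\le1/g^2$, and (11) gives $K\le CL/g^2$. So, up to constants, part (i) applies whenever the sample size condition of [2] holds, and it is never worse than (1) or (2).

### 3.5 Matching lower bounds

Given a spectrum $\lambda$, let $\mathcal C(\lambda)$ be the set of distributions on the ball of radius $B$ that are at least as well separated as $\lambda$:

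$$\lambda_i(\Sigma)\ge\lambda_i\ \ (i\le d),\qquad\lambda_j(\Sigma)\le\lambda_j\ \ (j>d).$$

Theorem 2 holds uniformly on $\mathcal C(\lambda)$, with all quantities computed from $\lambda$. Indeed, $a/(a-b)^2$ decreases in $a$ and increases in $b$ for $a>b\ge0$. Therefore $K$, $K^+$, $1/g$ and $\lambda_{d+1}/g^2$ can only decrease when $\lambda$ is replaced by the spectrum $\tilde\lambda$ of a member of the class. The same is true of $V$, because a plan $\pi_{ij}$ for $\tilde\lambda$ yields the plan $\pi_{ij}\lambda_i/\tilde\lambda_i$ for $\lambda$, whose value is no smaller.

Call an estimator *subspace based* if it has the form $\tilde X_S\tilde M\tilde X_T'$, where each $D\times d$ orthonormal basis is computed from its own sample. The matrix $\tilde M$ may depend on both samples in any way. SA is of this form.

**Theorem 3.** *Let $\lambda^S,\lambda^T$ have positive gaps and sums at most $B^2/4$, and let $\varepsilon\le1/4$. Suppose that an estimator satisfies $\|\tilde A-A\|\le\varepsilon$ with probability at least $1-\delta$, for every pair of distributions in $\mathcal C(\lambda^S)\times\mathcal C(\lambda^T)$. Then in each domain:*

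*(i) if the estimator is subspace based, $n\ge cB^2K$;*

*(ii) $n\ge cB^2\lambda_{d+1}L/(g^2\varepsilon^2)$, and $L$ may be replaced by $\ln(d/\delta)$ if $D\ge2d$, $\lambda_1=\lambda_d$ and $\lambda_{d+1}=\lambda_{2d}$;*

*(iii) if the guarantee holds in Frobenius norm, $n\ge cB^2V/\varepsilon^2$.*

Every spectrum allowed in Theorem 2 meets the condition on the sum once $B$ is doubled.

*Proof.* By symmetry we treat the source. We use two standard facts [17, Chapter 2].

- *Le Cam.* If two distributions have Hellinger affinity $\alpha$, the two error probabilities of any test based on $n$ observations sum to at least $\alpha^{2n}/2$.
- *Fano.* Suppose $n$ observations identify each of $k\ge2$ distributions $\mathbb P_l$ with probability at least $15/16$. Then for every distribution $\mathbb Q$,
$$n\max_l KL(\mathbb P_l\|\mathbb Q)\ge\tfrac{15}{16}\ln k-0.24\ge\tfrac12\ln k .$$

Unless stated otherwise, the target distribution is fixed, with $P_T=P_0:=\sum_{i\le d}e_ie_i'$. Its sample then carries no information about the source.

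*Step 1: exchanging two eigenvalues.* Let $\mathbb P_0$ put mass $\lambda_l$ on each $e_l$ and the remaining mass on $0$. Let $\mathbb P_{l,l'}$ be obtained by exchanging the masses of $e_l$ and $e_{l'}$. All these distributions have spectrum $\lambda$.

For $l\le d$, the distribution $\mathbb P_{l,d+1}$ gives $A=P_0-e_le_l'$, while $\mathbb P_0$ gives $A=P_0$. These matrices are at mutual distance $1$, so the estimator distinguishes the distributions.

The affinity of $\mathbb P_0$ and $\mathbb P_{d,d+1}$ is $1-h_0$, where $h_0=(\sqrt{\lambda_d}-\sqrt{\lambda_{d+1}})^2\le\min\{1/4,\,g^2/\lambda_d\}$. Le Cam's bound gives $4\delta\ge e^{-4nh_0}$, and hence

$$n\ge\frac{\lambda_dL}{8g^2}.\tag{12}$$

Now fix $i<d$ and put $s=\lambda_i-\lambda_{d+1}$. Obtain $\mathbb Q$ from $\mathbb P_0$ by moving mass $s$ from $0$ to $e_{d+1}$. Then $\mathbb Q(0)\ge1/2\ge\lambda_i$. For $i\le l\le d$, bounding $KL$ by $\chi^2$,

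$$KL(\mathbb P_{l,d+1}\|\mathbb Q)\le\frac{(\lambda_l-\lambda_{d+1})^2}{\lambda_l}+\frac{(\lambda_i-\lambda_l)^2}{\lambda_i}+\frac{s^2}{\mathbb Q(0)}\le\frac{3s^2}{\lambda_i}.$$

Fano's bound gives

$$n\ge\frac{\lambda_i\ln k_i}{6(\lambda_i-\lambda_{d+1})^2}.\tag{13}$$

Both (12) and (13) hold for arbitrary estimators.

Finally let the estimator be subspace based, and fix $j>d+1$ with $\lambda_j>0$. For $d<l\le j$, let $P_l$ be the principal projector of $\mathbb P_{d,l}$. Pair this source with a target in $\mathcal C(\lambda^T)$ whose projector is also $P_l$, so that $A=P_l$. Put $\tilde P=\tilde X_S\tilde X_S'$. Since $\tilde P$ and $P_l$ have equal rank, on the event of success

$$\|\tilde P-P_l\|=\|(I-\tilde P)P_l\|=\|(I-\tilde P)(A-\tilde A)\|\le\varepsilon .$$

So the source sample alone identifies $l$. Moreover

$$KL(\mathbb P_{d,l}\|\mathbb P_0)=(\lambda_d-\lambda_l)\ln(\lambda_d/\lambda_l),$$

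which is largest at $l=j$. Fano's bound gives the last term of $K$, and (i) follows.

*Step 2: tilting the eigenvectors.* Fix $0<h\le g^2/(16\lambda_d)$. Take disjoint, possibly empty sets $\Lambda_1,\dots,\Lambda_d\subset\{j>d:\lambda_j>0\}$ with $\lambda(\Lambda_i)\le2\lambda_i$. Put

$$p_i=\lambda_i+\lambda(\Lambda_i)\le3\lambda_i,\qquad\beta_i=\sqrt{h/\lambda_i}\le1/4 .$$

For signs $\omega=(\omega_j)$, define $\mathbb P_\omega$ as follows. For each $i\le d$, with probability $p_i$ the observation is the unit vector

$$x=p_i^{-1/2}\Big(\sqrt{\lambda_i}\,e_i+\sum_{j\in\Lambda_i}\zeta_j\sqrt{\lambda_j}\,e_j\Big),$$

where the $\zeta_j$ are independent signs with means $\omega_j\beta_i$. With the remaining probability, $x=0$.

The matrix $\Sigma$ is block diagonal. Its block on $\{i\}\cup\Lambda_i$ is $zz'+\mathrm{diag}(0,(q_j)_j)$, where

$$z=\sqrt{\lambda_i}\,e_i+v,\qquad v=\beta_i\sum_{j\in\Lambda_i}\omega_j\sqrt{\lambda_j}\,e_j,\qquad q_j=(1-\beta_i^2)\lambda_j .$$

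The top eigenvalue $\nu$ of the block is at least $\lambda_i$ and does not depend on $\omega$. By interlacing, the other eigenvalues are bounded, in order, by the $\lambda_j$ with $j\in\Lambda_i$. So $\mathbb P_\omega\in\mathcal C(\lambda)$, and its principal subspace is spanned by the top eigenvectors of the $d$ blocks.

Let $s=\lambda_i-\lambda_{d+1}$, so that $h\le s^2/(16\lambda_i)$. From $\|v\|^2\le2h$ we get $\nu\le\lambda_i+\sqrt{2h\lambda_i}+2h$. Hence

$$\nu-q_j\le\lambda_i-\lambda_j+\sqrt{2h\lambda_i}+3h\le2(\lambda_i-\lambda_j).$$

The top unit eigenvector $f$ of the block satisfies

$$\frac{f_j}{f_i}=\omega_j\frac{\sqrt{h\lambda_j}}{\lambda_i}\cdot\frac\nu{\nu-q_j}.$$

Put $\gamma_j=\sqrt{h\lambda_j}/(\lambda_i-\lambda_j)$. The preceding bound and $q_j/\nu\le\lambda_j/\lambda_i$ give $\gamma_j/2\le|f_j/f_i|\le\gamma_j$. Since $\sum_{j\in\Lambda_i}\gamma_j^2\le2h\lambda_i/s^2\le1/8$, we have $f_i^2\ge8/9$. Consequently

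$$A_{ji}=f_jf_i=\omega_j\tau_j,\qquad\tau_j\ge\frac{\sqrt{h\lambda_j}}{3(\lambda_i-\lambda_j)}\qquad(j\in\Lambda_i),\tag{14}$$

where $\tau_j$ does not depend on $\omega$.

If $\omega$ and $\omega'$ differ in one coordinate $j\in\Lambda_i$, their affinity is

$$1-p_i\Big(1-\sqrt{1-\beta_i^2}\Big)\ge1-3h,$$

and their divergence is $KL=p_i\beta_i\ln\frac{1+\beta_i}{1-\beta_i}\le9h$. Below, $\tilde\omega_j$ denotes the sign of $\tilde A_{ji}$.

*Step 3: proof of (ii).* We may assume $\lambda_{d+1}>0$. Take $\Lambda_d=\{d+1\}$, leave the other sets empty, and let $h=L/(128n)$. This is admissible by (12). If $\varepsilon<\tau_{d+1}$, then $\tilde\omega_{d+1}$ is a test with both errors at most $\delta$. Le Cam's bound would give $4\delta\ge e^{-12nh}=\delta^{3/32}$, which is false for $\delta\le1/16$. So $\varepsilon\ge\tau_{d+1}$, and (14) gives the claim.

Suppose next that $\lambda_1=\lambda_d$, $\lambda_{d+1}=\lambda_{2d}$ and $d\ge2$. Take $\Lambda_i=\{d+i\}$ and $h=\ln d/(128n)$, which is admissible by (13). Consider the $d$ sign vectors with exactly one minus sign, and use the all-plus vector as reference. Since $9nh<\frac12\ln d$, Fano's bound shows that they cannot be identified. So $\varepsilon\ge\min_j\tau_j$, which gives the bound with $\ln d$ in place of $L$. Averaging the two bounds gives $\ln(d/\delta)$.

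*Step 4: proof of (iii).* Return to the intervals of section 3.1. Put $j$ in $\Lambda_i$ if $\lambda_j>0$ and the left endpoint of interval $j$ lies in interval $i$. Then $\lambda(\Lambda_i)\le\lambda_i+\lambda_{d+1}\le2\lambda_i$. Among the retained intervals that meet interval $j$, this $i$ has the smallest eigenvalue. Take $h=1/(128n)$, which is admissible by (12). By (14) and Lemma 1,

$$\Theta:=\sum_j\tau_j^2\ge hV^*/9\ge cV/n .$$

Let $\omega$ be uniform, and put $\mathcal L=\sum_j\tau_j^2\,\mathbf 1\{\tilde\omega_j\ne\omega_j\}$. Applying Le Cam's bound to each coordinate,

$$\mathbb E\mathcal L\ge\tfrac14(1-3h)^{2n}\Theta\ge\Theta/8 .$$

On the other hand $\mathcal L\le\min\{\Theta,\|\tilde A-A\|_F^2\}$, so $\mathbb E\mathcal L\le\varepsilon^2+\Theta/16$. Hence $\varepsilon^2\ge\Theta/16\ge cV/n$. ∎

Multiplying $x$ by an independent random sign centers all these distributions. It leaves $\Sigma$ unchanged and cannot make testing easier, so Theorem 3 also holds for centered data.

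### 3.6 Sample complexity and subspace dimensionality

**Corollary 4.** *Let $\lambda^S,\lambda^T$ be as in Theorem 3, and let $\varepsilon\le1/4$. Assume that $\delta=1/16$, or that $\varepsilon\le\lambda_{d+1}/g$ in both domains. For each domain put*

$$N=B^2\Big[K+\frac{V+\lambda_{d+1}L/g^2}{\varepsilon^2}\Big].$$

*If $n_S\ge CN_S$ and $n_T\ge CN_T$, then SA has Frobenius error at most $\varepsilon$ with probability at least $1-\delta$, uniformly on $\mathcal C(\lambda^S)\times\mathcal C(\lambda^T)$. If $n_S<cN_S$ or $n_T<cN_T$, no subspace based estimator has this property.*

*Proof.* Necessity is Theorem 3. For sufficiency use Theorem 2(i). If $\delta=1/16$, take the second expression in $\mathcal E$. Otherwise take the first, and note that $L/(g\varepsilon)\le\lambda_{d+1}L/(g^2\varepsilon^2)$. ∎

The condition $\varepsilon\le\lambda_{d+1}/g$ is automatic when $\lambda_{d+1}\ge\lambda_d/5$.

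The corollary replaces the cutting rule of [1]. Given an allowed deviation $\varepsilon$, keep the dimensions $d$ for which $n_S\ge CN_S$ and $n_T\ge CN_T$. Up to a constant factor in the sample sizes, no other dimension can be certified on these classes.

## 4 Comparison on typical spectra

Table 1 gives the sample size required by each bound for Frobenius error $\varepsilon$, with $B=1$ and $\delta=1/16$. In the last row, $d$ eigenvalues equal $\lambda=1/(4(d+m))$, the next $m$ equal $\lambda-g\ge\lambda/2$, and the rest vanish.

| Spectrum | Bound (1) | Baseline (2) | Corollary 4 |
|---|---|---|---|
| $\lambda_i\propto i^{-\alpha}$, $\alpha>1$ | $d^{2\alpha+5}/\varepsilon^2$ | $d^{2\alpha+2}/\varepsilon^2$ | $d^{\alpha+2}/\varepsilon^2$ |
| $\lambda_i\propto e^{-i}$ | $d^3e^{2d}/\varepsilon^2$ | $e^{2d}/\varepsilon^2$ | $e^d/\varepsilon^2$ |
| two plateaus | $\dfrac{d^3}{g^2\varepsilon^2}$ | $\dfrac1{g^2\varepsilon^2}$ | $\dfrac{\ln(d+m)+\min(d,m)/\varepsilon^2}{(d+m)g^2}$ |

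*Table 1: Orders of the sample size. In the first row, constants depend on $\alpha$.*

In the first two rows, $\lambda_i/(\lambda_i-\lambda_{d+1})^2\lesssim\lambda_d/(g^2k_i^2)$ for $i\le d$. We always have

$$\frac{\lambda_{d+1}}{g^2}\le V\le\sum_{i\le d}\frac{\lambda_i}{(\lambda_i-\lambda_{d+1})^2},$$

so $V\asymp\lambda_d/g^2$. Substitution in the definition gives $K\asymp\lambda_d/g^2$ as well. For polynomial decay and fixed $\varepsilon$, the largest certified dimension thus grows like $n^{1/(\alpha+2)}$, against $n^{1/(2\alpha+5)}$ under (1).

The last row shows that $K$ and $V$ measure different things. The longer plateau fixes, through a logarithm, the sample size at which the subspace can first be located. The shorter plateau fixes the rate from then on.

For $m=d$, Theorem 3(ii) shows that uniform error $\varepsilon$ requires $n\gtrsim\ln(d/\delta)/(dg^2\varepsilon^2)$ for every estimator. So the factor $\sqrt{\ln(ed/\delta)/d}$ in Theorem 2(ii) cannot be improved.

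## 5 Discussion and Conclusion

We have replaced the consistency theorem of subspace alignment by a two-sided result under the same boundedness hypothesis. The threshold $K$ tells when the subspaces can be located, and the transport variance $V$ tells how fast the similarity matrix then converges. In the range of Corollary 4, no other way of building and aligning the two subspaces saves more than a constant factor in the sample sizes.

Some questions remain. The term $B^2L/(ng)$ is not matched by a lower bound when $\lambda_{d+1}<\varepsilon g$ and $\delta$ is small. The last term of $K$ is proved necessary only for subspace based estimators, whereas all other lower bounds hold for every estimator. In operator norm, our bounds match for every spectrum at fixed accuracy, and in the worst case over spectra at every accuracy $\varepsilon\le1/4$, but we have not determined the joint dependence. Finally, our constants are not optimized, and the bounds, like (1), are stated in terms of population eigenvalues.

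## References

[1] B. Fernando, A. Habrard, M. Sebban, T. Tuytelaars. Subspace alignment for domain adaptation. arXiv:1409.5241, 2014.

[2] L. Zwald, G. Blanchard. On the convergence of eigenspaces in kernel principal component analysis. NIPS, 2005.

[3] Y. Yu, T. Wang, R. Samworth. A useful variant of the Davis–Kahan theorem for statisticians. Biometrika, 2015.

[4] V. Koltchinskii, K. Lounici. Normal approximation and concentration of spectral projectors of sample covariance. Ann. Statist., 2017.

[5] M. Reiß, M. Wahl. Nonasymptotic upper bounds for the reconstruction error of PCA. Ann. Statist., 2020.

[6] M. Jirak, M. Wahl. Perturbation bounds for eigenspaces under a relative gap condition. arXiv:1803.03868.

[7] M. Jirak, M. Wahl. Quantitative limit theorems and bootstrap approximations for empirical spectral projectors. arXiv:2208.12871.

[8] T. H. Dinh, C. T. Le, M. T. Ho. Spectral reduction of sample covariance matrices and applications to principal component analysis. arXiv:2612.16989.

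[9] A. El Hanchi, M. Erdogdu, C. Maddison. A geometric analysis of PCA. arXiv:2510.20978.

[10] M. Wahl. Van Trees inequality, group equivariance, and estimation of principal subspaces. arXiv:2107.08723.

[11] K. Veselić, I. Slapničar. Floating-point perturbations of Hermitian matrices. Linear Algebra Appl., 1993.

[12] D. Cohen, A. Kontorovich. Local Glivenko–Cantelli. COLT, 2023.

[13] R. Latała, R. van Handel, P. Youssef. The dimension-free structure of nonhomogeneous random matrices. Invent. Math., 2018.

[14] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

[15] J. Tropp. An introduction to matrix concentration inequalities. arXiv:1501.01571. See also S. Minsker, arXiv:1112.5448.

[16] O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. C. R. Math., 2002.

[17] A. Tsybakov. Introduction to Nonparametric Estimation. Springer, 2009.
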